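# HIGHER-ORDER π TESTS IN OPTIMAL PERIODIC CONTROL: AN EXACT TEST OF ORDER THREE AND UNDECIDABILITY AT ORDER FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a steady state of a smooth control system with controllable linearization is locally optimal among periodic processes of unrestricted period. Averaged equality and inequality constraints are allowed, but pointwise constraints are not. We determine the strongest necessary condition that depends only on derivatives through order three. It is a decidable frequency-domain inequality with a single multiplier, and it needs neither normality nor the strengthened Legendre condition. We then give a fourth-order necessary condition. It is sufficient up to an arbitrarily small quartic term when the strengthened Legendre condition holds and no three critical frequencies sum to zero. Without the last assumption, no fourth-order condition with these properties is decidable or semialgebraic. Indeed, in a suitable fixed dimension, optimality of the steady state is undecidable for $\dot x=u$ with a polynomial cost of degree four that is strictly convex in $u$.

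**Key words.** higher-order necessary conditions, optimal periodic control, π test, singular control, normality, undecidability

**1. Introduction.** Let $w=(x,u)\in\mathbb R^n\times\mathbb R^m$, and let $f$ and $g=(g_0,\dots,g_{j+k})$ be smooth ($C^\infty$) near $w=0$. A *process* is a periodic solution, of any period, of

$$\dot x=f(x,u), \tag{1.1}$$

with $u$ bounded and measurable. Angle brackets denote time averages. The periodic control problem is to minimize $\langle g_0(w)\rangle$ over processes satisfying

$$\langle g_s(w)\rangle\le 0,\quad 1\le s\le j,\qquad \langle g_s(w)\rangle=0,\quad j<s\le j+k. \tag{1.2}$$

We study a feasible steady state, placed at the origin. After normalizing the cost and discarding inactive constraints we have $f(0)=0$ and $g(0)=0$. The steady state is *locally optimal* if, for some $\delta>0$, no process with $\|w\|_\infty<\delta$ satisfies (1.2) and $\langle g_0(w)\rangle<0$. Throughout, the pair $A=f_x(0)$, $B=f_u(0)$ is assumed controllable.

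The classical tool for this question is the π test of Bittanti, Fronza and Guardabassi [6], treated under normality assumptions by Bernstein and Gilbert [5]. It requires a Hermitian matrix $\Pi(\omega)$ to be positive semidefinite at every frequency. It is inconclusive when $\Pi$ degenerates, either at a finite frequency or, as in singular problems, at infinity.

Bernstein [4] developed an abstract method for obtaining necessary conditions of arbitrary order without normality. He pointed to the results of [5], and to singular control, as intended applications. We determine how far such a program can be carried for the steady-state problem. There are two principal results.

1. *At order three there is an exact test.* The Main Theorem of §2 characterizes the derivatives through order three that can occur at a locally optimal steady state. Besides the first- and second-order conditions, a kernel $\Gamma$ coupling three frequencies with sum zero must be bounded by the square root of $\Pi$. The matrix $\Pi$ may degenerate to any order, at infinity, or identically.

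2. *At order four no exact test is algorithmic.* For every recursively enumerable set of integers, Theorem 5.1 gives a one-parameter family of quartic problems in which periodic operation improves on the steady state exactly when the parameter belongs to the set. These problems have no constraints (1.2) and satisfy the strengthened Legendre condition.

The Main Theorem is proved in §3, using an estimate established in the Appendix. Section 4 gives a fourth-order test that has no gap under the strengthened Legendre condition, provided no three critical frequencies are in resonance. Section 5 shows that such resonances produce undecidability.

In [4] the multiplier depends on the critical direction. Here one multiplier serves for all directions and orders, because concatenation makes time averages approximately convex. This mechanism is familiar from relaxed steady states [7] and the S-procedure [11]. We implement it with the Main Theorem of [4].

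Higher-order terms of the average cost have been computed for prescribed classes of inputs, notably sinusoids [9] and short bang-bang cycles [3]. Those expansions evaluate particular inputs, whereas exactness requires an estimate over all waveforms and periods. The use of three waves to expose a cubic term recalls Šverák's construction [14]. Interpolation inequalities have been used to control cubic terms in local controllability [2]. In finite dimensions, recognizing a local minimum of a polynomial is tractable in degree three and NP-hard in degree four (see [1]), but it is always decidable.

We now fix notation. For periodic functions, $\|u\|_p=\langle|u|^p\rangle^{1/p}$ and

$$M(u)=\langle |u|^4\rangle .$$

The letter $C$ denotes constants independent of the process and its period. A *trigonometric polynomial* is a finite sum $\sum\hat u(\omega)e^{i\omega t}$ with arbitrary real frequencies. Its mean is $\hat u(0)$.

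Let $\mathbb S=\mathbb R\cup\{\infty\}$, with coordinate $1/\omega$ at infinity. A smooth scalar or matrix function $\mu$ on $\mathbb S$ defines a *filter*, which multiplies $\hat u(\omega)$ by $\mu(\omega)$.

**PROPOSITION 1.1.** *A filter is convolution with a finite measure, whose total variation $\|\mu\|$ is at most $C\|\mu\|_{C^1(\mathbb S)}$. Hence $\|\mu u\|_p\le\|\mu\|\,\|u\|_p$ for $1\le p\le\infty$ and every period. Every smooth function on $\mathbb S^3$ is a series of products $\mu_1(\omega_1)\mu_2(\omega_2)\mu_3(\omega_3)$ with $\sum\|\mu_1\|\|\mu_2\|\|\mu_3\|<\infty$.*

**PROPOSITION 1.2.** *Let $Y=e^{-i\omega_0t}y$, where $y$ is a periodic trigonometric polynomial. Let $0\le a\le e$ be integers with $e\ge1$, let $q,r\in\{2,4\}$, and put $1/p=(a/e)/r+(1-a/e)/q$. Then*

$$\|Y^{(a)}\|_p\le C\|Y^{(e)}\|_r^{a/e}\|Y\|_q^{1-a/e}.$$

*Proofs.* The function $\mu-\mu(\infty)$ and its derivative lie in $L^2(\mathbb R)$, with norms at most $C\|\mu\|_{C^1(\mathbb S)}$. Its inverse Fourier transform is therefore integrable, with a bound of the same form. The series is the Fourier series on the torus $\mathbb S^3$.

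For Proposition 1.2, the same inequality for compactly supported functions on $\mathbb R$ is the Gagliardo–Nirenberg inequality [12]. Apply it to $Y$ times a cutoff equal to one on $[0,\tau]$ and supported in $[-1,\tau+1]$. Divide by $\tau^{1/p}$ and let $\tau\to\infty$. □

**2. The Main Theorem.** A linear feedback substitution does not affect local optimality. In §§2–4 and the Appendix we therefore assume that $A$ is Hurwitz.

A *multiplier* is a unit vector $l\in\mathbb R^{1+j+k}$ with $l_0,\dots,l_j\ge0$. Given $l$, set

$$H=l\cdot g+\lambda\cdot f,$$

where $\lambda\in\mathbb R^n$ is the unique vector for which $H_x(0)=0$. Every process satisfies $\langle l\cdot g(w)\rangle=\langle H(w)\rangle$. Derivatives such as $H''$ and $f''$ are taken at the origin and extended complex multilinearly. Define

$$G(\omega)=\begin{bmatrix}(i\omega-A)^{-1}B\\ I\end{bmatrix},\qquad G_0(\omega)=\begin{bmatrix}(i\omega-A)^{-1}\\ 0\end{bmatrix},\qquad \Pi=G^*H''G.$$

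These functions are analytic on $\mathbb S$, and $\Pi(\infty)=H_{uu}(0)$. For $v_s\in\mathbb C^m$ and $w_s=G(\omega_s)v_s$, put

$$\Gamma(\omega_1,\omega_2,\omega_3;v_1,v_2,v_3)=H'''(w_1,w_2,w_3)+\sum_{\rm cyclic}H''\big(w_1,G_0(-\omega_1)f''(w_2,w_3)\big). \tag{2.1}$$

**MAIN CONDITION (MC).** The multiplier $l$ satisfies

$$H_u(0)=0,\qquad \Pi(\omega)\ge0\quad\text{for all }\omega\in\mathbb R, \tag{2.2}$$

and there is a constant $\kappa$ such that

$$|\Gamma(\omega_1,\omega_2,\omega_3;v_1,v_2,v_3)|\le\kappa\sum_{s=1}^3\big(v_s^*\Pi(\omega_s)v_s\big)^{1/2} \tag{2.3}$$

whenever $\omega_1+\omega_2+\omega_3=0$ and $|v_1|=|v_2|=|v_3|=1$.

**MAIN THEOREM.** *Let $(A,B)$ be controllable. The following are equivalent.*

(i) *Some multiplier satisfies* MC.

(ii) *For some multiplier $l$ and some $c\ge0$, the steady state is locally optimal when $g$ is replaced by $g+c|w|^4l$.*

(iii) *The steady state is locally optimal for some smooth data whose derivatives at the origin agree with those of $(f,g)$ through order three.*

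*In particular,* (i) *is necessary for local optimality, and it implies every other necessary condition that depends only on derivatives through order three.*

*Remark* 2.1. Statement (i) is a first-order formula over the real field in these derivatives. By Tarski's theorem [15] it is semialgebraic, and it is decidable for rational data.

*Example* 2.1. Consider the system $y^{(q)}=u$, with cost $y^2+(y^{(a)})^3$, where $0\le a\le q$. This problem is singular. After stabilization with a Hurwitz polynomial $P$ of degree $q$,

$$\Pi(\omega)=\frac{2}{|P(i\omega)|^2},\qquad |\Gamma|=6\prod_{s=1}^3\frac{|\omega_s|^a}{|P(i\omega_s)|}.$$

Condition (2.3) holds exactly when $3a\le2q$. For sufficiency, bound each factor in terms of the smallest $|\omega_s|$. For necessity, use $(\omega,\omega,-2\omega)$ with $\omega\to\infty$.

Thus a quartic term can make the steady state locally optimal if and only if $3a\le2q$. The second variation is positive in every nonzero direction, so third-order conditions attached to its null directions cannot detect this threshold.

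**3. Proof of the Main Theorem.** We use the following special case of the Main Theorem of [4], obtained by taking the critical direction to be zero.

> Let $\mathscr E$ be a set and let $\Phi:\mathscr E\to\mathbb R^{1+j+k}$ vanish at some element. Suppose no element has $\Phi_0<0$, $\Phi_1,\dots,\Phi_j\le0$ and $\Phi_{j+1}=\dots=\Phi_{j+k}=0$. Let $K\subset\mathbb R^{1+j+k}$ be nonempty and convex. Suppose that for every $k$-simplex $S\subset K$ and every $\eta>0$ there is $\Theta:S\to\mathscr E$ with $\Phi\circ\Theta$ continuous and $|\Phi(\Theta(h))-h|<\eta$ on $S$. Then some multiplier $l$ satisfies $l\cdot h\ge0$ on $K$.

**LEMMA 3.1.** *If the steady state is locally optimal, there is a multiplier $l$ such that $\langle H(w)\rangle\ge0$ for all processes with $\|w\|_\infty$ sufficiently small.*

*Proof.* Take $\delta$ from the definition of local optimality. Let $\mathscr E$ be the set of processes with $\|w\|_\infty<\delta$, and let $\Phi(w)=\langle g(w)\rangle$.

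By controllability and the implicit function theorem, there is $\delta'\in(0,\delta/2)$ with the following property. Each state of norm less than $\delta'$ can be reached from the origin, and steered to the origin, in unit time with $|w|<\delta/2$. The controls can be chosen to depend continuously on that state. Let $K$ be the convex hull of the values $\Phi(w)$ with $\|w\|_\infty<\delta'$.

Given a simplex $S\subset K$, there are finitely many such processes $w^1,\dots,w^q$ and continuous convex weights $\mu_s(h)$ with

$$h=\sum_s\mu_s(h)\Phi(w^s),\qquad h\in S.$$

For $s=1,\dots,q$ in turn, go from the origin to $x^s(0)$, follow $w^s$ for time $\mu_s(h)\tau$, and return to the origin. This defines a process $\Theta(h)\in\mathscr E$ of period $\tau+2q$. The vector $\Phi(\Theta(h))$ is continuous in $h$ and equals $h+O(1/\tau)$ uniformly. The quoted result applies. □

For every sufficiently small periodic $u$ there is exactly one small process with control $u$. It is found by contraction from

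$$w=Gu+G_0\big(f(w)-Ax-Bu\big). \tag{3.1}$$

The first three homogeneous terms of the solution are

$$w_1=Gu,\qquad w_2=\tfrac12G_0f''(w_1,w_1),\qquad w_3=G_0\big[f''(w_1,w_2)+\tfrac16f'''(w_1)^3\big].$$

Define

$$\begin{aligned}
J_2(u)&=\tfrac12\langle H''(w_1)^2\rangle,\\
J_3(u)&=\langle H''(w_1,w_2)+\tfrac16H'''(w_1)^3\rangle,\\
J_4(u)&=\langle H''(w_1,w_3)+\tfrac12H''(w_2)^2+\tfrac12H'''(w_1,w_1,w_2)+\tfrac1{24}H''''(w_1)^4\rangle.
\end{aligned}$$

We use the same symbols for the associated symmetric multilinear forms. For real trigonometric polynomials,

$$\begin{aligned}
J_2(u)&=\tfrac12\sum_\omega\hat u(\omega)^*\Pi(\omega)\hat u(\omega),\\
J_3(u)&=\tfrac16\sum_{\omega_1+\omega_2+\omega_3=0}\Gamma\big(\omega_1,\omega_2,\omega_3;\hat u(\omega_1),\hat u(\omega_2),\hat u(\omega_3)\big).
\end{aligned} \tag{3.2}$$

**LEMMA 3.2.** *If $H_u(0)=0$, then for small processes*

$$|\langle H(w)\rangle-J_2(u)-J_3(u)-J_4(u)|\le C\|u\|_\infty M(u),\qquad |J_4(u)|\le CM(u).$$

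*Proof.* By (3.1) and Proposition 1.1, $\|w\|_p\le C\|u\|_p+C\|w\|_\infty\|w\|_p$. Hence $\|w\|_p\le C\|u\|_p$. Successive substitution in (3.1), with Taylor's formula and Hölder's inequality, gives

$$\Big\|w-\sum_{s<q}w_s\Big\|_p\le C\|u\|_{qp}^q,\qquad q=1,2,3,4.$$

Also $\|w_s\|_p\le C\|u\|_{sp}^s$. Insert these bounds in the Taylor expansion of $H$, which begins with its quadratic term. The remainder is at most $C\|u\|_5^5\le C\|u\|_\infty M(u)$. The bound on $J_4$ is Hölder's inequality. □

The next lemma passes from three frequencies to arbitrary signals. It is proved in the Appendix.

**LEMMA 3.3.** *If* MC *holds, then every periodic $u$ with $\|u\|_\infty\le1$ satisfies*

$$|J_3(u)|\le C\big(J_2(u)+M(u)\big)^{3/4}M(u)^{1/4}. \tag{3.3}$$

We now prove the theorem. Suppose (i) holds. By (3.3) and Young's inequality, $|J_3|\le J_2+CM$. Lemma 3.2 then gives $\langle l\cdot g\rangle\ge-CM(u)$ for small processes. For $\tilde g=g+(C+1)|w|^4l$ it follows that

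$$l\cdot\langle\tilde g(w)\rangle\ge M(u).$$

For a process that is feasible for $\tilde g$ and has nonpositive cost, the left side is nonpositive. Hence $u=0$ and $w=0$. This proves (ii), and (ii) clearly implies (iii).

Suppose (iii) holds. Since MC involves only derivatives through order three, we may assume that the steady state is locally optimal for $(f,g)$ itself. Take $l$ from Lemma 3.1. Constant controls give $H_u(0)=0$. Lemma 3.2 gives

$$J_2(u)+J_3(u)+CM(u)\ge0 \tag{3.4}$$

for all small periodic $u$. Small sinusoids and continuity then give $\Pi\ge0$.

Choose nonzero rational $\omega_1,\omega_2,\omega_3$ with sum zero, such that no ratio of two of them is $\pm1$ or $\pm2$. The only triples with sum zero drawn from $\{\pm\omega_s\}$ are then the permutations of $\pm(\omega_1,\omega_2,\omega_3)$. For unit vectors $v_s$, let

$$u=2\operatorname{Re}\sum_{s=1}^3v_se^{i\omega_st}.$$

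Then $\|u\|_\infty\le6$, $J_2(u)=\sum v_s^*\Pi(\omega_s)v_s$ and $J_3(u)=2\operatorname{Re}\Gamma$. Adjust the phase of $v_1$ so that $J_3(u)=-2|\Gamma|$. Applying (3.4) to $\alpha u$ yields

$$J_2(u)-2\alpha|\Gamma|+C\alpha^2\ge0,\qquad 0\le\alpha\le\alpha_0,$$

with $C$ and $\alpha_0$ independent of the frequencies and vectors.

Since $\Gamma$ is bounded, we may enlarge $C$ so that $\alpha=|\Gamma|/C$ is allowed. Thus $|\Gamma|^2\le CJ_2(u)$. The chosen triples are dense in the plane $\omega_1+\omega_2+\omega_3=0$, so (2.3) follows. □

**4. Fourth-order conditions in the absence of resonance.** Assume (2.2). A real frequency is *critical* if $\Pi$ is singular there. Let $\mathscr N$ be the space of real trigonometric polynomials $y$ with $J_2(y)=0$. Variations $\alpha y+\alpha^2z$, of the kind used in [4], lead to the following condition.

*Condition* 4.1. For every $y\in\mathscr N$ and every real trigonometric polynomial $z$,

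$$J_2(z)+3J_3(y,y,z)+J_4(y)\ge0. \tag{4.1}$$

**THEOREM 4.1.** I. *If the steady state is locally optimal, some multiplier satisfies both* MC *and Condition* 4.1.

II. *Suppose $l$ satisfies* (2.2), *$H_{uu}(0)>0$, and no three critical frequencies sum to zero, with repetitions and both signs allowed. Then Condition* 4.1 *is the nonnegativity of a quartic form on the finite-dimensional space $\mathscr N$. If it holds, the steady state is locally optimal for $g+\varepsilon|w|^4l$ for every $\varepsilon>0$.*

*Proof.* I. Take $l$ from Lemma 3.1. It satisfies MC by §3. Lemma 3.2 gives

$$J_2(u)+J_3(u)+J_4(u)\ge-C\Big(\sum|\hat u(\omega)|\Big)^5$$

for periodic trigonometric polynomials with small coefficient sum.

This extends to nonperiodic ones. Indeed, move a basis of the group generated by the frequencies to nearby rational numbers. A sufficiently small move preserves exactly the zero-sum relations among at most four frequencies, and we can pass to the limit.

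Now put $u=\alpha y+\alpha^2z$. We have $J_2(y,z)=0$ because $J_2\ge0$, and $J_3(y)=0$ by (2.3). Dividing by $\alpha^4$ and letting $\alpha\to0$ gives (4.1).

II. The rational function $\det\Pi$ is nonzero at infinity, so the set $\Omega$ of critical frequencies is finite. Choose a real even cutoff $\chi$, equal to one near $\Omega$, whose compact support contains no triple with sum zero. Then $J_3(\chi a,\chi b,\chi c)=0$ for all $a,b,c$.

Write $J_3(a,b,c)=\langle a\cdot\mathscr B(b,c)\rangle$, where $\mathscr B$ is built from filters and pointwise products. Define

$$R(u)=(1-\chi)\Pi^{-1}\big[\mathscr B(u,u)+\mathscr B(\chi u,u)+\mathscr B(\chi u,\chi u)\big].$$

Here $(1-\chi)\Pi^{-1}$ is a filter, so $\|R(u)\|_p\le C\|u\|_{2p}^2$. Telescoping $J_3(u)-J_3(\chi u)$ gives $J_3(u)=2J_2(u,R(u))$. Therefore

$$J_2(u)+J_3(u)+J_4(u)=J_2(v)+D(u), \tag{4.2}$$

where $v=u+R(u)$ and $D(u)=J_4(u)-J_2(R(u))$. Likewise, the left side of (4.1) equals $J_2(z+R(y))+D(y)$. Condition 4.1 thus says that $D\ge0$ on $\mathscr N$.

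Assume this. For $\omega_0\in\Omega$, let $P_{\omega_0}(\omega)$ be the spectral projector of $\Pi(\omega)$ for the eigenvalues that vanish at $\omega_0$. Let $\chi_0$ be a real even cutoff supported in $[-1,1]$ and equal to one near zero. For small $\eta>0$, obtain $v_\eta$ from $v$ by the filter

$$\sum_{\omega_0\in\Omega}\chi_0\big((\omega-\omega_0)/\eta\big)P_{\omega_0}(\omega).$$

Filter norms are invariant under affine changes of $\omega$, so this filter has norm bounded independently of $\eta$. Parseval's identity gives $\|v-v_\eta\|_2^2\le C_\eta J_2(v)$. Consequently $\|v-v_\eta\|_4^4\le C_\eta\|u\|_\infty^2J_2(v)$. Since also $\|v-u\|_4\le C\|u\|_\infty\|u\|_4$, the inequalities of Hölder and Young yield

$$|D(u)-D(v_\eta)|\le C(\eta+\|u\|_\infty)M(u)+C_\eta\|u\|_\infty^2J_2(v). \tag{4.3}$$

On a frequency band of width $O(\eta)$, a smooth filter differs from its value at the center by an operator of norm $O(\eta)$. This follows by rescaling and Proposition 1.1. We may therefore freeze the projectors, and every filter occurring in $D(v_\eta)$, at the center of the relevant band. The total error is at most $C\eta M(u)$.

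After freezing, the input has the form $\sum_{\omega_0}a_{\omega_0}(t)e^{i\omega_0t}$, where $a_{\omega_0}(t)\in\ker\Pi(\omega_0)$ and each $a_{\omega_0}$ has spectrum in $[-\eta,\eta]$. For small $\eta$, terms whose four central frequencies have nonzero sum have mean zero. The remaining terms form the mean over $t$ of $D(y_t)$, where $y_t\in\mathscr N$ has coefficients $a_{\omega_0}(t)$. Hence

$$D(v_\eta)\ge-C\eta M(u).$$

Combine this with (4.2), (4.3) and Lemma 3.2. Choosing first $\eta$ and then $\|u\|_\infty$ small gives $\langle H(w)\rangle\ge-\frac12\varepsilon M(u)$. We conclude as in §3. □

**5. Undecidability at order four.** With resonance, a fourth-order improvement may require periods that tend to infinity as the amplitude tends to zero. The simplest resonance is $0+0+0=0$.

*Example* 5.1. Let $\dot x=u\in\mathbb R^2$ and $g_0=|u|^2+|x|^4-8x_1^2u_2$. For period $T$, the identity $\langle u_2\rangle=0$ and Wirtinger's inequality give

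$$|\langle x_1^2u_2\rangle|\le(T/\pi)\|x\|_\infty\|u\|_2^2.$$

The steady state is therefore a strict local minimum within every bounded range of periods. It passes every necessary condition, of any order, derived from small variations of bounded period. Nevertheless, the process $x=\alpha(1+\cos\alpha t,\ \sin\alpha t)$ has average cost $-\alpha^4$.

Costs with this scaling can encode any Diophantine equation.

**THEOREM 5.1.** *Let $\mathscr W\subset\{1,2,\dots\}$ be recursively enumerable. There are a dimension $n$ and a family of problems without constraints* (1.2),

$$\dot x=u\in\mathbb R^n,\qquad g_0=\Lambda|u-X(x)|^2+U(x), \tag{5.1}$$

*with the following properties. The map $X$ is homogeneous quadratic, $U$ is a quartic form, and $\Lambda>0$. All coefficients are rational functions over $\mathbb Q$ of a parameter $\nu$. For every integer $\nu\ge1$, the origin is optimal among steady states, and:*

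I. *If $\nu\notin\mathscr W$, every process has nonnegative cost.*

II. *If $\nu\in\mathscr W$, the origin is not locally optimal. The same holds for all smooth data with the same derivatives through order four, and for the cost $g_0+\varepsilon|w|^4$ with $\varepsilon>0$ small.*

**COROLLARY 5.1.** *In some fixed dimension, local optimality of the steady state is undecidable for problems* (5.1) *with rational coefficients. Moreover, consider any necessary condition on the derivatives through order four that implies one of the following:*

(a) *the steady state is locally optimal for some smooth data with those derivatives;*

(b) *it is locally optimal for $g_0+\varepsilon|w|^4$ for every $\varepsilon>0$.*

*In that dimension, such a condition is neither decidable for rational data nor semialgebraic.*

*Proof.* Take $\mathscr W$ nonrecursive. On the family (5.1), local optimality and the given condition both hold exactly when $\nu\notin\mathscr W$. A semialgebraic condition would be eventually constant in $\nu$. □

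We prove Theorem 5.1 by first constructing a flow on a torus. Integers are detected by trigonometric functions, following Richardson's idea [13]. We then make the flow quadratic by using Fourier monomials as coordinates, as in [16]. Optimality is certified by a storage function in the sense of Willems [17].

By the Davis–Putnam–Robinson–Matiyasevich theorem [10], there is an integer polynomial $P(\nu,\xi_1,\dots,\xi_r)$ that has a zero $\xi\in\mathbb Z^r$ exactly when $\nu\in\mathscr W$. Let $d\ge1$ bound its degree in $\xi$. *In the rest of this section, each constant $C$ is bounded by a polynomial in $\nu$ that depends only on $P$.*

**LEMMA 5.1.** *On $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{2r+1}$ there are a vector field $F$ and functions $a$ and $\sigma$, with $0\le\sigma\le1$, having the following properties. They are polynomials in the sines and cosines of the angles, of degrees independent of $\nu$, with coefficients rational in $\nu$ over $\mathbb Q$. They satisfy $\sigma\le C|F|^2$.*

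*If $\nu\in\mathscr W$, then $\langle\sigma^3a\rangle<0$ on some closed orbit of $F$. If $\nu\notin\mathscr W$, there is $V\in C^1(\mathbb T)$ with*

$$F\cdot\nabla V\le\sigma^3a-\sigma^4,\qquad |V|+|\nabla V|\le C\sigma^2. \tag{5.2}$$

*Proof.* Call the angles $\gamma_1,\dots,\gamma_r,\varphi,\theta_1,\dots,\theta_r$. Put

$$\rho=\prod_s\cos^2\gamma_s,\qquad \xi_s=\tan\gamma_s\quad\text{where }\rho>0.$$

Then $1+\xi_s^2\le1/\rho$. Choose a polynomial $L(\nu)\ge1$ with integer coefficients such that each $|\partial P/\partial\xi_s|$ is at most $L\rho^{-d/2}$ at all points within $1/2$ of $\xi$ in every coordinate. Set

$$b=rL^2,\qquad \delta=\frac{\rho^{d+1}}{128br},\qquad \sigma=\tfrac18\rho^{8d+13},$$

$$a=\rho^dP(\nu,\xi)^2+b\sum_s(1-\cos\theta_s)-\tfrac14\rho^d.$$

Define $F$ by

$$\dot\gamma_s=0,\qquad \dot\varphi=h:=\rho(\delta^2+\cos^2\varphi)(1+\sin^2\varphi),\qquad \dot\theta_s=4\rho\xi_s(\delta^2+\cos^2\varphi)\cos\varphi.$$

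The factors $\rho$ clear all denominators, so these functions have the required form. Also $h\ge\rho\delta^2\ge\rho^{2d+3}/C$, which gives $\sigma\le C|F|^2$.

Let $\beta(\varphi)=4\arctan(\sin\varphi)$. On $\{\rho>0\}$ the angles $c_s=\theta_s-\xi_s\beta(\varphi)$ are constants of motion. Every orbit there is therefore closed. Denote the time average of $a$ over an orbit by $\bar a$.

The orbits spend most of their time near $\varphi=\pm\pi/2$, where $\beta=\pm\pi$. Precisely, the identity

$$\int_0^{2\pi}\frac{d\varphi}{\delta^2+\cos^2\varphi}=\frac{2\pi}{\delta\sqrt{1+\delta^2}}$$

gives $\langle\cos^2\varphi\rangle\le4\delta$. Since $\pi-|\beta|\le4\cos^2\varphi$, we obtain

$$|\langle\cos\xi_s\beta\rangle-\cos\pi\xi_s|\le16\delta/\rho.$$

Also $\langle\sin\xi_s\beta\rangle=0$, because $\beta$ is odd and $h$ is even in $\varphi$. Thus

$$\Big|\bar a-\Big[\rho^dP^2+b\sum_s(1-\cos c_s\cos\pi\xi_s)-\tfrac14\rho^d\Big]\Big|\le\tfrac18\rho^d. \tag{5.3}$$

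If $\nu\in\mathscr W$, take an integer zero $\xi$ and $c_s=\pi\xi_s$. Then $\bar a\le-\rho^d/8$. Since $\sigma$ is constant and positive on the orbit, the first assertion follows.

Suppose $\nu\notin\mathscr W$, and let $\xi^*$ be a nearest integer vector to $\xi$. Then

$$1\le|P(\nu,\xi^*)|\le|P(\nu,\xi)|+L\rho^{-d/2}\sum_s|\xi_s-\xi_s^*|.$$

Squaring and using $(\xi_s-\xi_s^*)^2\le1-|\cos\pi\xi_s|$ gives

$$\tfrac12\rho^d\le\rho^dP^2+b\sum_s(1-|\cos\pi\xi_s|).$$

By (5.3), $\bar a\ge\rho^d/8\ge\sigma$ on every orbit in $\{\rho>0\}$.

In the coordinates $(\gamma,\varphi,c)$ define

$$V_1=\int_0^\varphi\frac{a-\bar a}{h}\,d\varphi'.$$

This function is periodic in $\varphi$, and $F\cdot\nabla V_1=a-\bar a$.

Put $K=\rho^{-2d-3}$. In these coordinates $|a|\le C$, $|\nabla a|\le CK$, $1/h\le CK$ and $|\nabla(1/h)|\le CK^2$. The period is at least $\pi/2$. It follows that $|\nabla\bar a|\le CK^2$ and $|V_1|+|\nabla V_1|\le CK^3$. The change of coordinates has derivative at most $CK$. In the original angles, therefore,

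$$|V_1|+|\nabla V_1|\le C\rho^{-8d-12}.$$

Let $V=\sigma^3V_1$. Since $|\nabla\sigma|\le C\rho^{8d+12}$, we have $|V|+|\nabla V|\le C\sigma^2$. Hence $V$ extends by zero to a $C^1$ function on $\mathbb T$. Finally, $F\cdot\nabla V=\sigma^3(a-\bar a)\le\sigma^3a-\sigma^4$. □

*Proof of Theorem* 5.1. Let $N\ge1$ bound the degrees of $F,a,\sigma$. The state space consists of the arrays

$$x=(x_\mu),\qquad \mu\in\mathbb Z^{2r+1},\quad|\mu|_\infty\le N,\quad x_{-\mu}=\overline{x_\mu}.$$

Identify it with $\mathbb R^n$ through $x_0$ and the real and imaginary parts of one member of each conjugate pair. For $\vartheta\in\mathbb T$, let $E(\vartheta)=(e^{i\mu\cdot\vartheta})$. There are real linear maps $\ell_F,\ell_a,\ell_\sigma$ whose compositions with $E$ are $F,a,\sigma$. Define

$$X_\mu(x)=i\big(\mu\cdot\ell_F(x)\big)x_\mu,\qquad W(x)=\sum|x_0x_{\mu+\mu'}-x_\mu x_{\mu'}|^2,\qquad U=\Lambda W+\ell_\sigma^3\ell_a.$$

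The sum extends over all pairs for which the indices are in range. We take $\Lambda=(\nu+1)^q$, with the integer $q$ so large that $\Lambda$ exceeds the finitely many constants required below.

*Geometry of $W$.* Taking $\mu'=-\mu$ shows that $W=0$ implies $|x_\mu|=|x_0|$. The remaining relations then show that the zero set of $W$ is $\mathbb R\cdot E(\mathbb T)$.

Let $\mathscr U_t$ be the cone where $x_0\ne0$ and $\operatorname{dist}(x/x_0,E(\mathbb T))<t$. On $\mathscr U_{1/2}$ define $\vartheta(x)$ by the arguments of $x_\mu/x_0$, with $\mu$ running through the standard basis. For $x\in\mathscr U_{1/2}$ with $x_0=1$, put $\Delta=|x-E(\vartheta(x))|$. Then

$$\Delta^2\le CW(x). \tag{5.4}$$

Indeed, for basis vectors $\mu$ the error in $x_\mu$ is $\big||x_\mu|-1\big|\le W^{1/2}$. The other indices follow by conjugation and induction on $|\mu|_1$.

Evaluating $\sigma$ and $a$ at $\vartheta(x)$, we also have

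$$|\ell_\sigma(x)^3\ell_a(x)-\sigma^3a|\le C(\sigma^2\Delta+\Delta^2). \tag{5.5}$$

Outside $\mathscr U_{1/4}$, compactness gives $|x|^4\le CW(x)$. All inequalities to be verified are even and homogeneous of degree four. Inside $\mathscr U_{1/4}$ it therefore suffices to take $x_0=1$.

*Steady states.* On that slice $|x_\mu|\ge3/4$, so

$$\sigma\le C|F|^2\le C(|X|^2+\Delta^2).$$

By (5.4) and (5.5), $|\ell_\sigma^3\ell_a|\le C(|X|^2+W)$ there. The same bound holds outside $\mathscr U_{1/4}$. Thus $g_0(x,0)\ge0$ for $\Lambda\ge C$.

*Part* I. Choose a smooth cutoff $\chi$ on $\mathbb R^n\setminus\{0\}$ that is invariant under nonzero real scalings, supported in $\mathscr U_{1/2}$, and equal to one on $\mathscr U_{1/4}$. Let

$$S(x)=\chi(x)\,x_0^3\,V(\vartheta(x)),$$

extended by zero. This function is $C^1$, odd and homogeneous of degree three. We claim that

$$X\cdot\nabla S+\frac{|\nabla S|^2}{4\Lambda}\le U. \tag{5.6}$$

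Outside $\mathscr U_{1/4}$ this follows from $|x|^4\le CW$. On the slice $x_0=1$ of $\mathscr U_{1/4}$, the derivative of $\vartheta(x)$ along $X$ is $\ell_F(x)$, and $X_0=0$. Hence (5.2) gives

$$|\nabla S|\le C\sigma^2,\qquad X\cdot\nabla S\le\sigma^3a-\sigma^4+C\sigma^2\Delta.$$

Together with (5.5), this shows that

$$X\cdot\nabla S+\frac{|\nabla S|^2}{4\Lambda}-\ell_\sigma^3\ell_a\le-\Big(1-\frac C\Lambda\Big)\sigma^4+C\sigma^2\Delta+C\Delta^2.$$

For $\Lambda\ge2C$ the right side is at most $(C+C^2/2)\Delta^2$. Now (5.6) follows from (5.4) and the choice of $\Lambda$.

Completing the square in $u-X$ and using (5.6), we obtain $g_0(x,u)\ge\nabla S(x)\cdot u$. The right side has mean zero along every process. This proves part I.

*Part* II. Let $\vartheta(t)$ be the closed orbit of Lemma 5.1, and let $x(t)=E(\vartheta(t))$. Then $\dot x=X(x)$ and $W(x)=0$, so the cost is $\langle\sigma^3a\rangle<0$. The process with state $\alpha x(\alpha t)$ has size $O(\alpha)$ and cost $\alpha^4\langle\sigma^3a\rangle$. For $0<\alpha\le1$ this stays negative when a sufficiently small multiple of $|w|^4$ is added.

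If the data are changed by $O(|w|^5)$, the implicit function theorem realizes the same state trajectory with a control changed by $O(\alpha^5)$. The cost changes by $O(\alpha^5)$, and so remains negative for small $\alpha$. □

**6. Concluding remarks.** For controllable linearizations and unrestricted periods, three is the highest order at which the π test has an exact algorithmic extension in all dimensions. At order three, signals with three frequencies reveal everything that the derivatives can say, including in singular and abnormal problems. At order four, finitely many frequencies still give a test without a gap under the hypotheses of Theorem 4.1.II. With resonance, the problem contains Hilbert's tenth problem.

The dimension in Corollary 5.1 is large, and we have not tried to reduce it. We have not treated pointwise constraints, uncontrollable linearizations, or a prescribed bound on the period. The last restriction matters: the period of the orbits in Lemma 5.1 grows with the size of the Diophantine solution.

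**Appendix.** We prove Lemma 3.3. Let $\Sigma\subset\mathbb S^3$ be the closure of the plane $\omega_1+\omega_2+\omega_3=0$. Near $\omega^0\in\Sigma$ use the coordinates $\zeta_s=\omega_s-\omega_s^0$ if $\omega_s^0$ is finite, and $\zeta_s=1/\omega_s$ otherwise. Exactly one infinite coordinate is impossible. Thus $\Sigma$ is locally the zero set of one of the following functions.

(a) All coordinates finite: $\psi=\zeta_1+\zeta_2+\zeta_3$.

(b) Only $\omega_q^0$ finite: $\psi=\zeta_r+\zeta_s+(\omega_q^0+\zeta_q)\zeta_r\zeta_s$, where $\{q,r,s\}=\{1,2,3\}$.

(c) All coordinates infinite: $\psi=\zeta_1\zeta_2+\zeta_2\zeta_3+\zeta_3\zeta_1$.

Let $e_1\le e_2\le e_3$ belong to $\{0,1,\dots,\infty\}$, with $e_1<\infty$. We use the conventions $|\zeta|^0=1$ and $|\zeta|^\infty=0$. The *admissible monomials* are $\zeta_1^{e_1}$ and

$$\zeta_1^a\zeta_s^b,\qquad s\in\{2,3\},\quad a<e_1,\quad b\le e_s<\infty,\quad \frac a{e_1}+\frac b{e_s}\ge1. \tag{A.1}$$

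**LEMMA A.1.** *Let $\gamma$ be a complex-valued analytic germ at $0\in\mathbb R^3$ satisfying*

$$|\gamma(\zeta)|\le C\sum_s|\zeta_s|^{e_s}\qquad\text{on }\{\psi=0\}. \tag{A.2}$$

*Then $\gamma$ lies in the ideal $\mathscr I$ of analytic germs generated by $\psi$ and the admissible monomials.*

*Proof.* The case $e_1=0$ is trivial, so let $e_1\ge1$. Every element of $\mathscr I$ satisfies (A.2). We show by induction that $\gamma\in\mathscr I+(\zeta_1^a)$ for $a=0,\dots,e_1$. Suppose $\gamma\equiv\zeta_1^a\phi$ modulo $\mathscr I$, with $a<e_1$. Then $\zeta_1^a\phi$ satisfies (A.2).

The set $\{\psi=\zeta_1=0\}$ consists of one or two smooth branches, each parametrized by a coordinate $\zeta_s$ with $s\ne1$. Solve $\psi=0$ for the remaining coordinate in terms of $\zeta_1$ and $\zeta_s$.

- In case (a), and in case (b) with $q=1$, take $s=2$. Then $\zeta_3=O(|\zeta_1|+|\zeta_2|)$.
- In case (b) with $q\ne1$, take $s=q$. The remaining coordinate is $O(|\zeta_1|)$.
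- In case (c), take $s=2$ and $s=3$ in turn. The remaining coordinate is $-\zeta_1\zeta_s/(\zeta_1+\zeta_s)$.

Let $e=e_s$ if this is finite. Otherwise let $e$ be any integer with $e\ge e_1$. Substitute

$$\zeta_1=\tau t^e,\qquad\zeta_s=t^{e_1}.$$

In every case the remaining coordinate is analytic in $(\tau,t)$ near zero. In case (c) it equals $-\tau t^e/(1+\tau t^{e-e_1})$. By the ordering of the exponents, the right side of (A.2) is $O(|t|^{ee_1})$.

The analytic function $\tau^at^{ea}\phi$ of $(\tau,t)$ is therefore divisible by $t^{ee_1}$. Take its coefficient of $\tau^a$. It follows that the restriction $\phi_s(\zeta_s)$ of $\phi$ to the branch vanishes to order at least $e(1-a/e_1)$. If $e_s=\infty$, it vanishes identically. In either case $\zeta_1^a\phi_s\in\mathscr I$ and $\phi(0)=0$.

Modulo $(\psi,\zeta_1)$, the germ $\phi$ equals the sum of its restrictions to the branches. In cases (a) and (b) this is because $\psi$ and $\zeta_1$ have independent differentials. In case (c) it follows from $(\psi,\zeta_1)=(\zeta_2\zeta_3,\zeta_1)$ and $\phi(0)=0$. Hence $\zeta_1^a\phi\in\mathscr I+(\zeta_1^{a+1})$, which completes the induction. □

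*Proof of Lemma* 3.3. By taking Fejér means, we may assume that $u$ is a periodic trigonometric polynomial.

Rellich's theorem [8, Chap. II, §6] states that a Hermitian matrix depending analytically on one real parameter locally has analytic eigenvalues and an analytic orthonormal eigenbasis. Apply it to $\Pi$ at each coordinate of $\omega^0\in\Sigma$. Each eigenvalue is nonnegative, so it is comparable to $|\zeta_s|^{2e_s}$ for some $e_s\in\{0,1,\dots,\infty\}$.

Choose one eigenvector $v_s(\zeta_s)$ for each $s$, and let $\gamma$ be the value of (2.1) on these vectors. It is analytic in $\zeta$, and MC gives (A.2). Relabel so that $e_1\le e_2\le e_3$. If $e_1=\infty$, then $\gamma$ vanishes on $\Sigma$. Otherwise Lemma A.1 expresses it on $\Sigma$ as a combination of admissible monomials with analytic coefficients.

Cover the compact set $\Sigma$ by finitely many product neighborhoods on which these representations hold, and take a smooth partition of unity. Expand $\hat u$ in the local eigenbases in (3.2). Expand the resulting smooth coefficients by Proposition 1.1. In this way $J_3(u)$ becomes a series, with absolutely summable coefficients independent of $u$, of terms

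$$\big\langle(Z_1^ay_1)(Z_s^by_s)\,y_r\big\rangle,\qquad\{r,s\}=\{2,3\}. \tag{A.3}$$

Here $\zeta_1^a\zeta_s^b$ is admissible, and $Z_q$ multiplies Fourier coefficients by $\zeta_q$. The signal $y_q$ is obtained from $u$ by applying $v_q^*$, a fixed cutoff to the coordinate neighborhood, and a scalar filter of norm at most one. Uniformly over all terms, Proposition 1.1 and Parseval's identity give

$$\|y_q\|_4^4\le CM(u),\qquad\|Z_q^{e_q}y_q\|_2^2\le CJ_2(u)\quad\text{if }e_q<\infty. \tag{A.4}$$

Since $\|u\|_\infty\le1$, all factors in (A.3) are also uniformly bounded.

For the monomial $\zeta_1^{e_1}$, Hölder's inequality bounds (A.3) by $CJ_2^{1/2}M^{1/2}$. This is at most the right side of (3.3).

For the other monomials we use

$$\langle|Z_q^ay_q|^p\rangle\le C(J_2+M),\qquad p=\frac4{1+a/e_q},\quad0\le a\le e_q, \tag{A.5}$$

valid when $1\le e_q<\infty$. To prove it, apply Proposition 1.2 to $Y=e^{-i\omega_q^0t}y_q$ if $\omega_q^0$ is finite. If $\omega_q^0=\infty$, apply it to $Y=Z_q^{e_q}y_q$, for which $|Z_q^ay_q|=|Y^{(e_q-a)}|$. In both cases

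$$\|Z_q^ay_q\|_p\le C\|Z_q^{e_q}y_q\|_2^{a/e_q}\|y_q\|_4^{1-a/e_q}.$$

Raise this to the power $p$ and use (A.4). The exponents of $J_2$ and $M$ sum to one, which gives (A.5).

For a monomial (A.1), the two exponents $p_1,p_s\in[2,4]$ supplied by (A.5) satisfy $1/p_1+1/p_s\ge3/4$. Increase $p_s$ until equality holds. Estimate (A.5) persists because the factor is uniformly bounded. Hölder's inequality with exponents $p_1,p_s,4$ now bounds (A.3) by $C(J_2+M)^{3/4}M^{1/4}$. Summing the series proves (3.3). □
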